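\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newcommand{\RSD}{\mathit{RSD}}
\newcommand{\PS}{\mathit{PS}}
\newcommand{\PM}{\mathit{PM}}
\newcommand{\EV}{\mathit{EV}}
\newcommand{\loss}{\mathit{loss}}
\newcommand{\eloss}{\mathit{eloss}}
\newcommand{\E}{\mathbb{E}}

\title{Approximate Pareto Dominance among\\ Random Assignment Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We compare random serial dictatorship (RSD), the probabilistic serial mechanism (PS) and the Hylland--Zeckhauser pseudo-market agent by agent, on the same reported profile, for $n$ agents with nonnegative, tie-free utilities over $n$ objects. We prove that replacing RSD or PS by the pseudo-market reduces no agent's expected utility by more than a factor $(\frac12+o(1))\ln^2 n$. We also prove that no envy-free and Pareto efficient mechanism has a better guarantee, even in the leading constant. The reverse replacement can cost an agent a factor $\Theta(n)$. To complete the picture, the worst loss is $(1+o(1))\ln n$ when RSD is replaced by PS, and $\Theta(\sqrt n)$ when PS is replaced by RSD. All these bounds are tight already for the egalitarian value.
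\end{abstract}

\section{Introduction}

We ask how much a single participant can lose when one mechanism for the \emph{assignment problem} is replaced by another. In this problem, $n$ agents have cardinal utilities over $n$ indivisible objects, each agent is to receive one object by lottery, and no money changes hands.

Three mechanisms are central to the subject. In \emph{random serial dictatorship (RSD)}, the agents arrive in uniformly random order and each takes her best remaining object. In the \emph{probabilistic serial mechanism (PS)}~\cite{BM01}, all agents consume probability shares at unit speed, each from her best object that is not yet exhausted. In the \emph{pseudo-market (PM)}~\cite{HZ79}, each agent spends one unit of artificial currency on a lottery at market-clearing prices. The three satisfy increasingly strong notions of efficiency: ex post, ordinal and ex ante. This does not rank their outcomes, since an efficient allocation may be much worse for a particular agent than an inefficient one.

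Aziz, Chen, Filos-Ratsikas, Mackenzie and Mattei~\cite{ACF+15} proposed to judge assignment mechanisms by their \emph{egalitarian value}, the smallest fraction of her total value that any agent obtains. They showed that RSD and PS both guarantee a $\Theta(n^{-1})$ fraction of the optimum, and the same is true of PM.\footnote{Let $n-1$ agents each want a different object and let the last agent value all objects equally. The optimum of~\cite{ACF+15}, which may give an agent several objects, is at least $1/2$. One object is worth $1/n$ of the total to the last agent. The matching guarantee follows from proportionality.} Thus the worst-case ratio does not separate the three mechanisms. Their experiments, however, put PS slightly ahead of RSD under exponential utilities. This suggests comparing the mechanisms with each other, profile by profile.

We carry out this comparison for every agent, and hence also for the worst-off one. It turns out that, up to polylogarithmic factors, the three mechanisms are ordered by Pareto dominance on all profiles: PM comes first, then PS, then RSD. Every gap in the opposite direction is polynomial.

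\subsection{Our contributions}

Let $\loss(J\to J')$ be the largest factor by which an agent's utility can fall when mechanism $J$ is replaced by $J'$ and the reports stay the same. For $n$ agents with nonnegative, tie-free utilities over $n$ objects, we prove the following (see Table~\ref{tab:results}).

\begin{itemize}
\item For $J\in\{\RSD,\PS\}$: $\loss(J\to\PM)\le\frac12\ln^2n+O(\ln n)$, whichever equilibrium PM selects (Theorems~\ref{thm:ps} and~\ref{thm:rsd}).
\item For $J\in\{\RSD,\PS\}$ and \emph{any} envy-free and Pareto efficient mechanism $J'$: $\loss(J\to J')\ge(\frac12-o(1))\ln^2n$ (Theorem~\ref{thm:lower}).
\item $\loss(\RSD\to\PS)=(1+o(1))\ln n$ and $\loss(\PS\to\RSD)=\Theta(\sqrt n)$, while replacing PM by either of them has loss $\Theta(n)$ (Theorems~\ref{thm:rsdps}--\ref{thm:linear}).
\end{itemize}

The first two items are our main result. They say that, among envy-free and efficient mechanisms, the pseudo-market comes asymptotically closest to being a Pareto improvement on RSD and PS. All the lower bounds hold even if only the egalitarian value is compared.

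\begin{table}[t]
\centering
\caption{The largest factor by which an agent's utility can fall, for $n$ agents and $n$ objects. The same entries are tight for the egalitarian value.}
\label{tab:results}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lccc}
\toprule
 & to RSD & to PS & to PM\\
\midrule
from RSD & $1$ & $(1+o(1))\ln n$ & $(\frac12+o(1))\ln^2 n$\\[2pt]
from PS & $\Theta(\sqrt n)$ & $1$ & $(\frac12+o(1))\ln^2 n$\\[2pt]
from PM & $\Theta(n)$ & $\Theta(n)$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds in the first item hold more generally. PM may be replaced by \emph{competitive equilibrium with equal incomes (CEEI)} or by the \emph{maximum Nash welfare (MNW)} assignment. If $n$ seats are divided equally among $m$ schools, then $\ln n$ may be replaced by $\ln m$, however many students there are. The bound for PS also covers arbitrary numbers of agents and objects, with the number of objects in place of $n$.

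The upper bounds come from evaluating the RSD and PS lotteries at market prices. An expensive object has many buyers. While it remains available, an ordinal mechanism keeps those buyers consuming objects that are at least as expensive. The stock of expensive objects therefore decays exponentially, and nobody has time to collect much of it.

\subsection{Related work}

When all agents have the same ranking, RSD and PS give everyone the uniform lottery. That lottery is affordable in the pseudo-market, so nobody loses by moving to PM. Abdulkadiro\u{g}lu, Che and Yasuda~\cite{ACY11} proved a dominance result of this kind for symmetric equilibria of the Boston mechanism, also under a common ranking. Our main result determines how much of the pseudo-market's dominance survives under arbitrary rankings.

Cole, Gkatzelis and Goel~\cite{CGG13} studied agent-by-agent approximation of the Nash welfare optimum. For matchings, Abebe, Cole, Gkatzelis and Hartline~\cite{ACGH20} showed that every ordinal mechanism can fall short of the Nash bargaining solution by a factor $n-1$ for some agent. Theorem~\ref{thm:linear} adapts their example, and a similar one in~\cite{ACF+15}, to PM.

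Immorlica, Lucier, Weyl and Mollner~\cite{ILWM17} gave profiles on which PS can be improved by a factor $\Omega(\ln n)$ for all agents at once. Garg, Tao and V\'egh~\cite{GTV25} proved that PS is within a factor $\ln n+1$ of the maximum Nash welfare. Filos-Ratsikas, Frederiksen and Zhang~\cite{FFZ14} found the utilitarian ratio $\Theta(n^{-1/2})$ of RSD for normalized utilities. These works bound how far an ordinal mechanism falls \emph{below} a cardinal benchmark. We bound how far it can rise \emph{above} one for any single agent, and we are not aware of an earlier sublinear bound of this kind for PM.

Che and Kojima~\cite{CK10} showed that RSD and PS converge when a fixed set of objects is replicated. Like them, we describe RSD by random arrival times and PS by exhaustion times. Hosseini, Larson and Cohen~\cite{HLC15} compared the two mechanisms computationally, profile by profile.

Our main lower bound draws on two known ideas. For generic values, efficient allocations have acyclic supports; see Sandomirskiy and Segal-Halevi~\cite{SS22}. In suitably rich instances, envy-free and efficient allocations must resemble market equilibria; Tr\"obst and Vazirani~\cite{TV24} used this to prove computational hardness. We prove the versions that we need.

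\section{Preliminaries}

There is a set $N$ of $n\ge2$ agents and a set $O$ of $m\ge2$ objects. Agent $i$ has value $v_{ij}\ge0$ for object $j$, and her $m$ values are distinct. Her utility for a bundle $y\in\mathbb{R}_{\ge0}^O$ is $u_i(y)=\sum_jv_{ij}y_j$. Object $j$ has $q_j\ge1$ copies. For $S\subseteq O$ we write $y(S)=\sum_{j\in S}y_j$ and $q(S)=\sum_{j\in S}q_j$, and we put
\[
d=q(O)/n,\qquad q_*=\min_jq_j,\qquad M=q(O)/q_*.
\]
If all supplies are equal, then $M=m$. The \emph{standard case} has $m=n$ and all $q_j=1$, so that $d=1$ and $M=n$. Only Section~\ref{sec:upper} goes beyond it.

An \emph{allocation} is a nonnegative matrix $x$ with $\sum_ix_{ij}=q_j$ for all $j$. Agent $i$ \emph{holds} object $j$ if $x_{ij}>0$. The allocation is \emph{balanced} if every row $x_i$ sums to $d$, and \emph{envy-free} if $u_i(x_i)\ge u_i(x_k)$ for all $i,k$. A balanced allocation is \emph{Pareto efficient} if no balanced allocation is at least as good for all agents and better for one. In the standard case, balanced allocations are exactly the marginals of lotteries over matchings.

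PS runs during the time interval $[0,d]$. We consider RSD only when $d=1$, and we generate its order by independent arrival times $t_i$, uniform in $[0,1]$. The cardinal mechanisms are defined as follows.
\begin{itemize}
\item PM returns a balanced $x$ for which there are prices $p\ge0$ such that each $x_i$ maximizes $u_i$ over $\{y\ge0: y(O)=d,\ p\cdot y\le1\}$. In the standard case such allocations exist, and they are envy-free and Pareto efficient~\cite{HZ79}.
\item CEEI is defined in the same way, without balance and without the constraint $y(O)=d$.
\item MNW returns a balanced allocation that maximizes $\prod_iu_i(x_i)$.
\end{itemize}
Where a definition admits several outcomes, our results hold for every selection.

In the standard case, the egalitarian value~\cite{ACF+15} of $x$ is $\EV(x)=\min_i u_i(x_i)/\sum_jv_{ij}$. For mechanisms $J$ and $J'$ we define
\[
\loss(J\to J')=\sup_{v,\,i}\frac{u_i(J(v)_i)}{u_i(J'(v)_i)},\qquad
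\eloss(J\to J')=\sup_{v}\frac{\EV(J(v))}{\EV(J'(v))}.
\]
Considering the agent who is worst off under $J'$ shows that $\eloss\le\loss$. We therefore prove upper bounds for $\loss$ and lower bounds for $\eloss$.

\section{Theoretical Results}

\subsection{Replacing PS or RSD by a market}\label{sec:upper}

We use only three properties of the cardinal mechanisms.

\begin{lemma}\label{lem:prices}
If $x$ is an outcome of PM, CEEI or MNW, then there are prices $p\ge0$ such that, for every agent $i$:
\begin{itemize}
\item[] \emph{(P1)} $p\cdot x_i\le1$;
\item[] \emph{(P2)} if $i$ holds $a$ and prefers $j$ to $a$, then $p_j\ge p_a$;
\item[] \emph{(P3)} $u_i(y)\le(1+p\cdot y)\,u_i(x_i)$ for every bundle $y$ with $y(O)=d$.
\end{itemize}
For PM, these can be taken to be equilibrium prices.
\end{lemma}

\begin{proof}
For PM, we may assume that some object is free. Indeed, the least price $\pi$ satisfies $\pi d\le1$. If $\pi d<1$, replace each $p_j$ by $(p_j-\pi)/(1-\pi d)$. If $\pi d=1$, only objects of price $\pi$ are held, so all prices equal $\pi$ and we replace them by $0$. Neither change affects the budget set.

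For PM and CEEI, (P1) is part of the definition. If (P2) failed, exchanging some of $a$ for $j$ would be an affordable improvement. For (P3), the bundle $y/(1+p\cdot y)$ is affordable, and in PM it can be completed to $d$ units with the free object.

For MNW, all utilities are positive because the uniform allocation is feasible. The optimality conditions for maximizing $\sum_i\ln u_i(x_i)$ give real numbers $p_j$ and $\beta_i$ with
\[
v_{ij}/u_i(x_i)\le p_j+\beta_i,\quad\text{with equality if }x_{ij}>0.
\]
Adding a constant to all $p_j$ and subtracting it from all $\beta_i$, we may assume $\min_jp_j=0$. Then $\beta_i\ge0$. Multiplying by $x_{ij}$ and summing over $j$ gives $p\cdot x_i+\beta_id=1$. The three properties follow.\qed
\end{proof}

Fix such a pair $(x,p)$. For $P>0$, let $S_P=\{j:p_j\ge P\}$. By (P1), $\sum_jq_jp_j\le n$. Hence $q(S_P)\le n/P$, and $S_P$ is empty if $P>n/q_*$. The price of any bundle $y$ is therefore
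\begin{equation}\label{eq:layer}
p\cdot y=\int_0^{n/q_*}y(S_P)\,dP.
\end{equation}
For $j\in S_P$, define the \emph{weight} of agent $k$ on $j$ as $b_{kj}=Px_{kj}$. Then
\begin{equation}\label{eq:weights}
\sum_{k\in N}b_{kj}=Pq_j\qquad\text{and}\qquad\sum_{j\in S_P}b_{kj}\le1.
\end{equation}

\begin{lemma}\label{lem:count}
Suppose that some set of objects is available, and let $A$ be the set of available objects in $S_P$. In any set $U$ of agents, at least $\sum_{k\in U}\sum_{j\in A}b_{kj}$ agents have their best available object in $A$.
\end{lemma}

\begin{proof}
By \eqref{eq:weights}, each agent contributes at most $1$ to the sum. An agent with a positive contribution holds some $a\in A$ in $x$. Her best available object is $a$ or one that she prefers to $a$, so it lies in $S_P$ by (P2).\qed
\end{proof}

\begin{theorem}\label{thm:ps}
For any number of agents and any supplies, let $x$ be an outcome of PM, CEEI or MNW, and let $y$ be the outcome of PS. Then every agent $i$ has
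\[
u_i(y_i)\le\Bigl(\tfrac12\ln^2M+\ln M+2\Bigr)\,u_i(x_i).
\]
\end{theorem}

\begin{proof}
Suppose that $S_P$ is nonempty. Let $R(t)$ be the amount of $S_P$ left at time $t$ in PS, and let $A(t)$ be the set of its objects that are not exhausted. By Lemma~\ref{lem:count} with $U=N$, at least $P\,q(A(t))$ agents are consuming from $S_P$ at time $t$. So, while $R(t)>0$, it decreases at rate at least $P\max\{R(t),q_*\}$.

Since $q_*\le R(0)\le n/P$, the amount $R$ falls to $q_*$ within time $\ln(n/(q_*P))/P$, and then to $0$ within a further time $1/P$. Agent $i$ consumes at unit speed, so
\[
y_i(S_P)\le\frac{1+\ln(n/(q_*P))}{P}\qquad\text{for }0<P\le n/q_*.
\]
For $P\le1/d$ we use $y_i(S_P)\le d$ instead. As $nd/q_*=M$, equation \eqref{eq:layer} gives
\[
p\cdot y_i\le1+\int_{1/d}^{n/q_*}\frac{1+\ln(n/(q_*P))}{P}\,dP=1+\ln M+\tfrac12\ln^2M.
\]
Now apply (P3).\qed
\end{proof}

In RSD an agent leaves after choosing, so an object may outlast its buyers. The next proof shows that, with high probability, the expensive objects disappear before any of them has lost many buyers.

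\begin{theorem}\label{thm:rsd}
Suppose that the total supply is $n$. Let $x$ be an outcome of PM, CEEI or MNW, and let $y$ be the outcome of RSD. Then every agent $i$ has
\[
u_i(y_i)\le\Bigl(\tfrac12\ln^2M+48(1+\ln M)\Bigr)\,u_i(x_i).
\]
\end{theorem}

\begin{proof}
Here $M=n/q_*\le n$. Put $L=1+\ln M$. Fix $P$ with $42L\le P\le M$ and $S_P\ne\emptyset$, and put $P'=P-21L\ge P/2$.

Let the $n-1$ agents other than $i$ choose in uniformly random order. Let $R_r$ be the number of copies of objects in $S_P$ that remain after $r$ choices. Inserting $i$ at a uniformly random position produces the RSD order, so
\begin{equation}\label{eq:insert}
y_i(S_P)\le\frac1n\sum_{r=0}^{n-1}\Pr[R_r>0].
\end{equation}

Let $\mathcal G_r$ be the event that, for every $j\in S_P$, the first $r$ agents have total weight at most $20Lq_j$ on $j$. These events decrease with $r$. On $\mathcal G_r$, the agents other than $i$ who have not yet chosen have weight at least $(P-20L)q_j-1\ge P'q_j$ on each $j\in S_P$. Consider a history of $r\le n-2$ choices in which $\mathcal G_r$ holds and $R_r>0$. By Lemma~\ref{lem:count}, the next agent takes a copy from $S_P$ with conditional probability at least $P'\max\{R_r,q_*\}/n$.

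Define an increasing function $\Psi$ by $\Psi(0)=0$, $\Psi(1)=1$ and
\[
\Psi(k)=\frac{\Psi(k-1)}{1-1/\max\{k,q_*\}}\qquad(k\ge2).
\]
(In the standard case, $\Psi(k)=k$.) We have $\Psi(k)-\Psi(k-1)\ge\Psi(k)/\max\{k,q_*\}$ for all $k\ge1$. Consequently
\[
\E[\Psi(R_{r+1})\mathbf 1_{\mathcal G_{r+1}}]\le\E[\Psi(R_{r+1})\mathbf 1_{\mathcal G_{r}}]\le(1-P'/n)\,\E[\Psi(R_r)\mathbf 1_{\mathcal G_r}].
\]
Moreover $\Psi(q_*)\le e$, and $\Psi(k)=\Psi(q_*)k/q_*$ for $k\ge q_*$. Thus $\Psi(R_0)\le K$, where $K=eM/P$, and
\begin{equation}\label{eq:decay}
\Pr[R_r>0\text{ and }\mathcal G_r]\le Ke^{-P'r/n}.
\end{equation}

Let $r_0=\min\{n-1,\lceil2nL/P'\rceil\}$, and let $W_j$ be the weight of the first $r_0$ agents on $j$. Then
\[
\E[W_j]\le\frac{Pq_jr_0}{n-1}\le2q_j\Bigl(\frac{2LP}{P'}+\frac Pn\Bigr)\le10Lq_j.
\]
The expectation of a continuous convex function of a sample sum is no larger for sampling without replacement than with replacement~\cite[Theorem~4]{Hoe63}. As the weights lie in $[0,1]$, this gives $\E[e^{W_j}]\le\exp((e-1)\E[W_j])\le e^{18Lq_j}$. Hence $\Pr[W_j>20Lq_j]\le e^{-2L}\le M^{-2}$. There are at most $M$ objects, so $\mathcal G_{r_0}$ fails with probability at most $1/M$.

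For $r\le r_0$, inequality \eqref{eq:decay} now gives $\Pr[R_r>0]\le\min\{1,Ke^{-P'r/n}\}+1/M$. For $r_0<r\le n-1$, we have $\Pr[R_r>0]\le\Pr[R_{r_0}>0]\le Ke^{-2L}+1/M\le2/M$. By \eqref{eq:insert},
\[
y_i(S_P)\le\frac1n+\int_0^\infty\min\{1,Ke^{-P's}\}\,ds+\frac2M\le\frac{2+\ln(M/P)}{P'}+\frac3M.
\]

Finally, we substitute this in \eqref{eq:layer}. We use $1/P'\le1/P+42L/P^2$ for $P\ge42L$, and $y_i(S_P)\le1$ for smaller $P$. The result is
\[
p\cdot y_i\le42L+\bigl(2\ln M+\tfrac12\ln^2M\bigr)+(2+\ln M)+3.
\]
So $1+p\cdot y_i\le\frac12\ln^2M+48L$, and (P3) completes the proof.\qed
\end{proof}

\subsection{Envy-free and efficient mechanisms}\label{sec:lower}

From now on we work in the standard case. We show that the loss in Theorems~\ref{thm:ps} and~\ref{thm:rsd} is forced by envy-freeness and efficiency alone. We start with a lemma that controls PS and RSD at the same time.

Suppose that the objects are partitioned into \emph{blocks}, that every agent ranks the objects of each block consecutively, and that each block $A$ has a \emph{deadline} $\theta_A\in[0,1]$. At time $t$, an agent \emph{points} to her best block with $\theta_A>t$, if there is one. The \emph{load} of $A$ is the time spent pointing to $A$, summed over the agents.

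\begin{lemma}\label{lem:deadline}
Let $0<\delta<1$, and suppose that every block $A$ has load at most $(1-\delta)|A|$. Then PS exhausts no block before its deadline. The same holds for RSD, except with probability at most $\sum_Ae^{-\delta^2|A|/2}$.
\end{lemma}

\begin{proof}
As long as no block has been exhausted early, an agent who consumes from $A$ at a time $t<\theta_A$ is pointing to $A$, since all blocks with deadlines after $t$ are still available. So a first block to be exhausted early is consumed entirely by agents who point to it while they consume. In PS this contradicts the bound on the load.

In RSD it requires at least $|A|$ agents to point to $A$ when they arrive. The number of such agents is a sum of independent indicators whose mean is the load of $A$. By the Chernoff bound, it reaches $|A|$ with probability at most $(e^{\delta}(1-\delta))^{|A|}\le e^{-\delta^2|A|/2}$.\qed
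\end{proof}

\begin{theorem}\label{thm:lower}
For every sufficiently large $n$, there is a profile with $n$ agents and $n$ objects on which every balanced, envy-free and Pareto efficient allocation $x$ satisfies
\[
\min\{\EV(\PS),\EV(\RSD)\}\ge\Bigl(\tfrac12\ln^2n-O(\ln n\ln\ln n)\Bigr)\,\EV(x).
\]
\end{theorem}

The profile has a gadget for each of many values of $P$. The gadget has $P$ agents per object, but one of its blocks, the \emph{prize}, survives under PS and RSD until time about $\ln(n/P)/P$. Some special agents value this prize at $P$, so they obtain about $\int_1^n\ln(n/P)\,dP/P=\frac12\ln^2n$ in total. Efficiency will confine one special agent to a single prize, and envy-freeness will limit her share of it to about $1/P$.

\begin{proof}
Put
\[
\lambda=\lceil\ln n\rceil,\quad B=\lambda^4,\quad c=\lambda^7,\quad G=n/\lambda^{14},\quad\eta=n^{-3}.
\]
Define $a_0=0$, $k_r=\lfloor a_{r-1}/\lambda\rfloor+1$ and $a_r=a_{r-1}+k_r$. Then
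\begin{equation}\label{eq:growth}
(1+1/\lambda)\,a_{r-1}<a_r\le(1+1/\lambda)(a_{r-1}+1).
\end{equation}
Hence at most $2\lambda^2$ of the numbers $a_1,a_2,\dots$ are at most $n$, and
\begin{equation}\label{eq:harmonic}
\frac{1}{1+1/\lambda}\sum_{a_{r-1}<h\le a_r}\frac1h\ \le\ \frac{k_r}{a_r}\ \le\sum_{a_{r-1}<h\le a_r}\frac1h.
\end{equation}

\smallskip\noindent\emph{The profile.}
We first give rankings and \emph{nominal} values. An agent \emph{wants} the objects of positive nominal value, and all values not specified are nominally $0$. A \emph{team} is a set of $c$ agents with the same nominal values.

For each $\ell$ with $\lambda^3\le a_\ell\le G$, put $P_\ell=\lambda^3a_\ell$ and let $D=D_\ell$ be the largest index with $a_\ell a_D\le G$. Gadget $\ell$ is built as follows.
\begin{itemize}
\item It has levels $1,\dots,D$. Level $r$ consists of $k_r$ blocks of $B$ objects each. The single block at level $1$ is the prize.
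\item Each block is the \emph{home} of $a_\ell$ teams. Their $ca_\ell=P_\ell B$ members are its \emph{owners}.
\item For each $r$, the $a_\ell a_{r-1}$ teams with homes at levels $1,\dots,r-1$ are distributed as evenly as possible among the blocks of level $r$.
\item A team with its home at level $r$ has nominal value $1$ for the objects of its home and of the blocks assigned to it at levels $r+1,\dots,D$. It ranks these blocks in the order $D,D-1,\dots,r$.
\end{itemize}
There is also one \emph{special} team. For every $\ell$, it has nominal value $P_\ell$ for each object in the prize of gadget $\ell$. It ranks the prizes by value.

So far there are $n'\le2\lambda^2cG+c\le n$ agents and at most $n'/\lambda^6$ objects. Add one \emph{spare} block to bring the number of objects to $n'$. Every agent ranks the spare block just after the blocks she wants, and then the other blocks, keeping each block consecutive.

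Finally, add $n-n'$ agents and as many objects. Each new agent wants only her own new object, with nominal value $1$, and the old agents rank the new objects last. Under PS and RSD, each new agent receives her own object and the old agents are unaffected.

\smallskip\noindent\emph{The actual values.}
Perturb the positive nominal values by at most $\eta$, so that they decrease strictly along each ranking and are algebraically independent over $\mathbb Q$. Then replace the zero values by numbers in $[0,\zeta]$ that decrease strictly along each ranking. The number $\zeta\in(0,\eta]$ is chosen below.

Last, add $1/\lambda$ to every value of every special agent. This shift changes neither the rankings nor the set of envy-free or efficient balanced allocations. The total value of each special agent is now within $n\eta$ of a common number $V\ge n/\lambda$.

\smallskip\noindent\emph{PS and RSD.}
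We apply Lemma~\ref{lem:deadline} to the $n'$ old agents and objects, with $\delta=1/\lambda$. Put $\gamma=1-2/\lambda$. In gadget $\ell$, give the blocks of level $r$ the deadline
\[
\theta_{\ell,r}=\frac{\gamma}{P_\ell}\sum_{s=r}^{D}\frac{k_s}{a_s}.
\]
By \eqref{eq:harmonic}, $\theta_{\ell,r}\le2\lambda/P_\ell<1/2$. Give the spare block the deadline $1/2$. Then agents point only to blocks that they want and to the spare block. The spare block has load at most $n'/2$ and size at least $(1-\lambda^{-6})n'\ge B$.

A block of level $r$ is wanted by at most $a_\ell+\lceil a_\ell a_{r-1}/k_r\rceil\le(a_\ell+1)a_r/k_r$ teams of the gadget. Each of their members points to it for a time $\gamma k_r/(P_\ell a_r)$. Together they contribute at most $\gamma B(1+1/a_\ell)$ to its load. The special team adds at most $2\lambda c/P_\ell=2\lambda B/a_\ell$. Since $a_\ell\ge\lambda^3$, the load is at most $(1-1/\lambda)B$.

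So Lemma~\ref{lem:deadline} applies, with failure probability at most $ne^{-\lambda^2/2}\le n^{-2}$. Under both mechanisms, every old agent therefore receives an object from a given block $A$ or a better block with probability at least $\theta_A-n^{-2}$.

The maximality of $D$ and \eqref{eq:growth} give $\ln(a_D+1)\ge\ln(G/a_\ell)-1$. Writing $z_+=\max\{z,0\}$, we obtain from \eqref{eq:harmonic}
\[
P_\ell\,\theta_{\ell,1}\ge(1-O(1/\lambda))\,\bigl(\ln(G/a_\ell)-1\bigr)_+.
\]
The nominal value $P_\ell$ exceeds the next smaller nominal value of a special agent by at least $\lambda^3k_\ell=P_\ell k_\ell/a_\ell$. Up to an additive error $O(1/n)$, her utility is thus at least
\begin{align*}
\sum_\ell\frac{k_\ell}{a_\ell}\,P_\ell\,\theta_{\ell,1}
&\ge(1-O(1/\lambda))\sum_{\lambda^3\le h\le G/2}\frac{(\ln(G/h)-2)_+}{h}\\
&\ge(1-O(1/\lambda))\cdot\tfrac12\bigl(\ln(G/\lambda^3)-2\bigr)^2.
\end{align*}
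The first inequality uses \eqref{eq:harmonic} and the fact that $a_{\ell-1}<h\le a_\ell$ implies $a_\ell\le2h$. The second compares the sum with an integral. So every special agent has utility at least some $\Lambda=\frac12\ln^2n-O(\ln n\ln\ln n)$.

An agent of gadget $\ell$ receives a wanted object with probability at least $\theta_{\ell,D}-n^{-2}$. This is $\Omega(\lambda^{10}/n)$, because $k_D/a_D\ge1/(\lambda+1)$ and $P_\ell\le n/\lambda^{11}$. Her total value is $O(\lambda^6)$, so she obtains a fraction $\Omega(\lambda^4/n)$ of it. The new agents obtain a fraction $1-o(1)$. Since $\Lambda/V\le\lambda^3/n$, we conclude that
\begin{equation}\label{eq:ordinal}
\min\{\EV(\PS),\EV(\RSD)\}\ge\Lambda/(V+n\eta).
\end{equation}

\smallskip\noindent\emph{Efficiency.}
Call an agent \emph{simple} in $x$ if she holds at most one object that she wants. We claim that, for small enough $\zeta$, in every Pareto efficient $x$ all but a $4/\lambda$ fraction of each team are simple. In proving this we may ignore the shift by $1/\lambda$.

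A team wants $w\le2\lambda^2B$ objects, so at most $w$ of its members hold only wanted objects. Join each of the other members to the wanted objects that she holds. Suppose that this bipartite graph has a cycle, in which agent $i_s$ holds $j_s$ and $j_{s+1}$, with indices modulo $r$. By algebraic independence,
\[
\rho=\prod_{s=1}^r\frac{v_{i_sj_{s+1}}}{v_{i_sj_s}}\ne1,
\]
and by reversing the cycle we may assume $\rho>1$. Choose $\varepsilon_s>0$ with $\varepsilon_{s+1}v_{i_sj_{s+1}}=\rho^{1/r}\varepsilon_sv_{i_sj_s}$ for all $s$. If each $i_s$ passes an amount $\varepsilon_s$ of $j_s$ to $i_{s-1}$, then all agents on the cycle gain strictly.

To restore balance, those whose total has grown pass the surplus, in objects that they do not want, to those whose total has shrunk. This costs each of them at most $\zeta\max_s\varepsilon_s$. The ratios of the $\varepsilon_s$ depend only on the cycle, and there are finitely many possible cycles. So we can fix $\zeta$, independently of $x$, such that the net gains are always positive. The whole exchange is feasible once the $\varepsilon_s$ are scaled down, which contradicts efficiency.

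Hence the graph is a forest, and fewer than $w$ of its agents have degree at least two. At most $2w\le4c/\lambda$ members of the team are not simple, as claimed.

\smallskip\noindent\emph{Envy-freeness.}
Let $x$ be envy-free as well, and let $i^*$ be a simple special agent. We show that
\begin{equation}\label{eq:special}
u_{i^*}(x_{i^*})\le1+O(1/\lambda).
\end{equation}
This is clear if she holds no wanted object. Otherwise she holds an amount $z$ of one object in the prize of some gadget $\ell$, and $u_{i^*}(x_{i^*})\le P_\ell z+1/\lambda+\eta$.

For an agent $k$ of this gadget, let $z_k$ be the total amount of wanted objects that she holds, so that $u_k(x_k)\le z_k+\eta$. If anybody holds an amount $z'$ of an object in block $A$, then every owner $k$ of $A$ values that bundle at least $z'-\eta$. Envy-freeness then gives $z_k\ge z'-2\eta$.

Let $\mathcal R$ be the smallest family of blocks that contains the prize and has the following property: if a simple owner of a block in $\mathcal R$ holds an object that she wants, then the block of that object is in $\mathcal R$. Every block of $\mathcal R$ is reached from the prize in fewer than $n$ such steps. Applying the previous paragraph along these steps shows that every owner $k$ of a block in $\mathcal R$ has $z_k\ge z-2n\eta$.

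At least $(1-4/\lambda)P_\ell B|\mathcal R|$ of these owners are simple, and their wanted holdings lie among the $B|\mathcal R|$ objects of $\mathcal R$. Therefore $(1-4/\lambda)P_\ell(z-2n\eta)\le1$. As $P_\ell\le n$, this proves \eqref{eq:special}.

It follows that $\EV(x)\le(1+O(1/\lambda))/(V-n\eta)$. Together with \eqref{eq:ordinal}, this proves the theorem.\qed
\end{proof}

Combining Theorems~\ref{thm:ps}--\ref{thm:lower}, we obtain our main result.

\begin{corollary}
In the standard case, let $J\in\{\RSD,\PS\}$. The infimum of $\loss(J\to J')$ over all balanced, envy-free and Pareto efficient mechanisms $J'$ is $(\frac12+o(1))\ln^2n$, and PM achieves this asymptotic value. The same holds for $\eloss$.
\end{corollary}

\subsection{The remaining comparisons}

We now compare RSD and PS with each other. Let $y$ be the PS allocation and let $\tau_j$ be the time at which PS exhausts object $j$. If $y_{kj}>0$, then agent $k$ consumes $j$ during $[\tau_j-y_{kj},\tau_j)$. If $T$ is an initial segment of the ranking of agent $i$, then $y_i(T)=\max_{j\in T}\tau_j$.

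The utility of an agent is a nonnegative combination of the probabilities of her initial segments. For upper bounds it therefore suffices to compare these probabilities. In the next two lower bounds we allow ties in the values and specify the rankings. As both mechanisms are ordinal, an arbitrarily small perturbation removes the ties without changing the allocations.

\begin{theorem}\label{thm:rsdps}
In the standard case,
\[
(1-o(1))\ln n\le\eloss(\RSD\to\PS)\le\loss(\RSD\to\PS)\le\ln n+2.
\]
\end{theorem}

\begin{proof}
Fix $i$ and an initial segment $T$, and put $\tau=y_i(T)$. Condition on $t_i=t$ and put $\sigma=t/\tau$. Call an object $j$ with $\tau_j\le\tau$ \emph{covered} if some agent $k\ne i$ arrives during the interval $(\sigma(\tau_j-y_{kj}),\sigma\tau_j)\subseteq[0,t]$.

If all these objects are covered, then RSD removes each such $j$ before time $\sigma\tau_j$. This follows by induction on $\tau_j$. Every object that the covering agent $k$ prefers to $j$ is exhausted in PS by time $\tau_j-y_{kj}<\tau_j$. It is therefore gone when $k$ arrives, and $k$ takes $j$ if $j$ is still available. In particular, all of $T$ is gone when $i$ arrives.

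Since $\sigma y_{ij}\le t\le1$, object $j$ is uncovered with probability
\[
\prod_{k\ne i}(1-\sigma y_{kj})\le e^{-\sigma(1-y_{ij})}\le e^{1-\sigma}.
\]
So $i$ receives an object of $T$ with probability at most $\int_0^\infty\min\{1,ne^{1-t/\tau}\}\,dt=(\ln n+2)\tau$.

For the lower bound, let $P=\lceil\ln^2n\rceil$ and $g=\lfloor(n-1)/P\rfloor$. Divide $n-1$ agents into $g$ groups of size $P$ or $P+1$. Each group has value $1$ for an object of its own and $0$ otherwise, and it ranks next the $n-g$ \emph{spare} objects that belong to no group. The last agent $i^*$ has value $1$ for all $g$ group objects and $0$ otherwise. PS exhausts these objects by time $1/P$, so $\EV(\PS)\le1/(gP)$.

In RSD, let $E$ be the event that some group has no member before $i^*$. Suppose that $s$ groups have had no arrival and $i^*$ has not arrived. Then she precedes all their members with probability at least $1/((P+2)s)$. Hence
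\[
\Pr[E]\ge1-\exp\Bigl(-\sum_{s=1}^g\frac1{(P+2)s}\Bigr)=(1-o(1))\frac{\ln n}{P}.
\]
Let $F$ be the event that $i^*$ is among the first $n-g$ agents. Given the order of the others, both events say that her position is below a threshold, so $\Pr[E\cap F]\ge(1-g/n)\Pr[E]$. On $F$, the spare objects have not run out when she arrives. So on $E\cap F$ she obtains a group object.

By the same argument, each group member obtains her object with probability at least $(1-g/n)/(P+2)$, which exceeds $1/g$ for large $n$. Thus $\EV(\RSD)\ge(1-o(1))\ln n/(gP)$.\qed
\end{proof}

\begin{theorem}\label{thm:psrsd}
In the standard case,
\[
\Omega(\sqrt n)\le\eloss(\PS\to\RSD)\le\loss(\PS\to\RSD)\le6\sqrt n.
\]
\end{theorem}

\begin{proof}
Fix $i$ and an initial segment $T$, and choose $a\in T$ with $\tau_a=y_i(T)$. Let $\varepsilon=1/(2\sqrt n)$. \emph{Label} each agent $k\ne i$ who arrives before $\varepsilon\tau_a$ with the object that she consumes in PS at time $t_k/\varepsilon$. She has label $j$ with probability at most $\varepsilon y_{kj}$, independently of the others. So, with probability at least $1-n\varepsilon^2/2-\varepsilon\ge3/8$, all labels are distinct and different from $a$.

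Suppose that this happens and that $t_i<\varepsilon\tau_a$, which is an independent event. We claim that each predecessor $k$ of $i$ takes either her label or an object $j$ with $\tau_j\le t_k/\varepsilon$. By induction on the arrival order, her label is still available: it is nobody else's label, and PS has not exhausted it at time $t_k/\varepsilon$. Every object that she prefers to it is exhausted in PS by that time, which proves the claim.

Hence $a$ is available to $i$. She therefore receives an object of $T$ with probability at least $\frac38\varepsilon\tau_a\ge y_i(T)/(6\sqrt n)$.

For the lower bound, let agent $i^*$ value only the object $o^*$. Divide the others into $g=\lfloor(n-1)/2\rfloor$ groups of size two or three. Each group values only an object of its own and ranks $o^*$ second. PS exhausts nothing before time $1/3$, so $\EV(\PS)\ge1/3$. In RSD, $o^*$ is gone once two members of a group have chosen. So $\EV(\RSD)\le\int_0^1(1-t^2)^g\,dt\le1/\sqrt g$.\qed
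\end{proof}

Theorems~\ref{thm:rsdps} and~\ref{thm:psrsd} give a precise sense in which PS is the more egalitarian of the two, in line with the experiments of~\cite{ACF+15}. Note also that going from RSD to PM by way of PS would give only $O(\ln^3n)$, so the direct argument of Theorem~\ref{thm:rsd} is needed. Finally, we consider replacing the pseudo-market.

\begin{theorem}\label{thm:linear}
In the standard case, for $J\in\{\RSD,\PS\}$,
\[
\Omega(n)\le\eloss(\PM\to J)\le\loss(\PM\to J)\le n.
\]
\end{theorem}

\begin{proof}
Both mechanisms give each agent one of her best $k$ objects with probability at least $k/n$, for every $k$. Her utility is thus at least $\frac1n\sum_jv_{ij}$, which gives the upper bound.

For the lower bound, take $i^*$, $o^*$ and the groups from the previous proof, with $n$ large. Agent $i^*$ has value $1$ for $o^*$. Every other agent has value $2$ for $o^*$ and value $1$ for the object of her group. All remaining values are \emph{low}, meaning distinct numbers in $[0,n^{-2}]$. Both RSD and PS give $o^*$ to $i^*$ with probability $1/n$, so their egalitarian value is at most $2/n$.

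Consider any outcome of PM, with the prices of Lemma~\ref{lem:prices}. All prices are at most $n$, so (P3) shows that every utility is at least $1/(n+1)>n^{-2}$. No agent holds an object of low value and price at least $1$, since dropping it and scaling up the rest of her bundle would be an affordable improvement. Hence every group object costs at most $3$.

Suppose that $o^*$ costs more than $9$. Then everyone holds less than $1/9$ of it, and some group member $i$ holds part of it. She must also hold an object of low value. Otherwise she and, by envy-freeness, a second member of her group would both have utility at least $1$, whereas their total is at most $1+4/9+2n^{-2}$. She can therefore exchange $\varepsilon$ of $o^*$ and $2\varepsilon$ of the low object for $3\varepsilon$ of her group object. This is an affordable improvement, a contradiction.

So $o^*$ costs at most $9$, and every utility is at least $1/10$ by (P3). Total values are at most $4$, so $\EV(\PM)\ge1/40$.\qed
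\end{proof}

\section{Conclusion}

For $n$ agents with tie-free utilities over $n$ objects, we have determined the order of all six pairwise losses among RSD, PS and the pseudo-market, and the leading constants of the three polylogarithmic ones. Moving from either ordinal mechanism to the pseudo-market can multiply an agent's utility by $\Theta(n)$, but it cannot divide anyone's utility by more than $(\frac12+o(1))\ln^2n$. No envy-free and efficient mechanism protects the participants asymptotically better.

Our comparisons hold the reports fixed, although both PS and PM can be manipulated. The profile of Theorem~\ref{thm:lower} is also very large, and its analysis relies on exact envy-freeness and efficiency. Two questions remain. How far does the loss fall if a little envy is allowed? And does a polylogarithmic bound still hold when the truthful outcome of PS is replaced by an arbitrary Nash equilibrium of PS?

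\begin{thebibliography}{99}

\bibitem{ACY11}
A.~Abdulkadiro\u{g}lu, Y.-K. Che, and Y.~Yasuda.
Resolving conflicting preferences in school choice: The ``Boston mechanism'' reconsidered.
\emph{American Economic Review}, 101(1):399--410, 2011.

\bibitem{ACGH20}
R.~Abebe, R.~Cole, V.~Gkatzelis, and J.~D. Hartline.
A truthful cardinal mechanism for one-sided matching.
In \emph{Proc.\ of SODA}, 2020. arXiv:1903.07797.

\bibitem{ACF+15}
H.~Aziz, J.~Chen, A.~Filos-Ratsikas, S.~Mackenzie, and N.~Mattei.
Egalitarianism of random assignment mechanisms.
arXiv:1507.06827, 2015.

\bibitem{BM01}
A.~Bogomolnaia and H.~Moulin.
A new solution to the random assignment problem.
\emph{Journal of Economic Theory}, 100(2):295--328, 2001.

\bibitem{CK10}
Y.-K. Che and F.~Kojima.
Asymptotic equivalence of probabilistic serial and random priority mechanisms.
\emph{Econometrica}, 78(5):1625--1672, 2010.

\bibitem{CGG13}
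R.~Cole, V.~Gkatzelis, and G.~Goel.
Mechanism design for fair division: Allocating divisible items without payments.
In \emph{Proc.\ of ACM EC}, 2013. arXiv:1212.1522.

\bibitem{FFZ14}
A.~Filos-Ratsikas, S.~K.~S. Frederiksen, and J.~Zhang.
Social welfare in one-sided matchings: Random priority and beyond.
In \emph{Proc.\ of SAGT}, 2014.

\bibitem{GTV25}
J.~Garg, Y.~Tao, and L.~A. V\'egh.
Tight efficiency bounds for the probabilistic serial and related mechanisms.
arXiv:2507.03359, 2025.

\bibitem{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{HLC15}
H.~Hosseini, K.~Larson, and R.~Cohen.
Random serial dictatorship versus probabilistic serial rule: A tale of two random mechanisms.
arXiv:1503.01488, 2015.

\bibitem{HZ79}
A.~Hylland and R.~Zeckhauser.
The efficient allocation of individuals to positions.
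\emph{Journal of Political Economy}, 87(2):293--314, 1979.

\bibitem{ILWM17}
N.~Immorlica, B.~Lucier, G.~Weyl, and J.~Mollner.
Approximate efficiency in matching markets.
In \emph{Proc.\ of WINE}, 2017.

\bibitem{SS22}
F.~Sandomirskiy and E.~Segal-Halevi.
Efficient fair division with minimal sharing.
\emph{Operations Research}, 70(3):1762--1782, 2022.

\bibitem{TV24}
T.~Tr\"obst and V.~V. Vazirani.
Cardinal-utility matching markets: The quest for envy-freeness, Pareto-optimality, and efficient computability.
In \emph{Proc.\ of ACM EC}, 2024.

\end{thebibliography}

\end{document}
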